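# The Min-Max Route Decomposition Problem on Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Exact methods for multi-vehicle problems such as the Team Orienteering Arc Routing Problem use the aggregate vector that counts how often the fleet traverses each arc. We study how to recover the routes from this vector. Given an Eulerian digraph with traveling times and a depot of out-degree $K$, the Route Decomposition Problem (RDP) consists of partitioning the arcs into $K$ closed trails through the depot so that the longest is as short as possible.

We prove that, if no arc is longer than $T$ and an aggregate form of the max-time constraints holds with limit $T$, then trails of time $O(T\log K)$ can be found in polynomial time. This gives $O(\log K)$-approximations for the RDP, for decomposing an acyclic integer flow into paths, and for covering the arcs of a digraph with $K$ walks between two given vertices, with flows and $K$ encoded in unary. We also prove that the route-based relaxation of the RDP has worst-case gap $\Theta(\log K)$, and that the RDP has no constant-factor approximation unless P = NP. Both lower bounds use cycles that avoid the depot.

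**Keywords:** Arc Routing, Multi-vehicle, Eulerian Digraphs, Flow Decomposition, Approximation.

## 1 Introduction

Formulations with one set of variables per vehicle become harder to solve as the fleet grows. Archetti et al. [1] report this for the Team Orienteering Arc Routing Problem (TOARP), in which $K$ vehicles with a common time limit travel on a directed graph. Many of their inequalities, including a family of max-time constraints, involve only sums of variables over vehicles. It is natural to ask how much such sums determine about the individual routes.

Suppose that a carrier has decided how many times its fleet will traverse each arc. It must still decide, at every vertex, which arriving vehicle takes which leaving arc. A poor choice may give almost all the work to one vehicle, and it is difficult to correct. The time of an arc is necessarily spent by the vehicle that traverses it, and a piece of a directed route cannot be reversed. We call the problem of making the best choice the Route Decomposition Problem (RDP).

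Aggregate models give strong bounds for capacitated arc routing [2, 12], although their solutions need not correspond to feasible routes (see [4]). For acyclic flows, the RDP was studied by Pieńkosz and Kołtyś [15], who proved it strongly NP-hard and proposed heuristics. An approximation scheme is known when the network is a sequence of bundles of parallel arcs [6]. Bhaskar et al. [3] give an $O(\log K)$-approximation on series-parallel networks for the more general problem in which arcs may be left unused. For general networks we know of no earlier guarantee sublinear in $K$. Tour splitting [11] does not apply, because it adds traversals.

In this paper we give an $O(\log K)$-approximation for every Eulerian digraph. We show that no constant factor is possible unless P = NP, and no factor $o(\log\log K)$ unless NP has quasi-polynomial algorithms. The algorithm first finds a subgraph with few branchings that preserves the max-time constraints up to a constant. It then mixes the vehicles fractionally, bounds an exponential potential by an isoperimetric argument, and rounds the mixing one vertex at a time.

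Section 2 defines the problem and states the main theorem, which is proved in Sections 3 and 4. Section 5 contains the approximation results, Section 6 the lower bounds, and Section 7 some conclusions.

## 2 The Route Decomposition Problem

Digraphs may have loops and parallel arcs. Vertex 1 is the depot, and each arc $a$ has a rational time $t_a\ge0$. For a vertex set $S$, let $\delta^+(S)$ and $\delta^-(S)$ be the sets of leaving and entering arcs, $\delta(S)$ their union, and $I(S)$ the set of arcs with at least one end in $S$. We write $t(F)=\sum_{a\in F}t_a$, and similarly for other vectors.

A *trip* is a closed walk that starts at the depot and leaves it exactly once. A digraph $H=(V,A)$ is *Eulerian* if it is connected and every vertex has equal in-degree and out-degree. If the depot has out-degree $K\ge1$, a *decomposition* of $H$ is a family of $K$ trips that together use every arc exactly once. The RDP asks for a decomposition minimizing the largest time of a trip.

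An aggregate vector $x=\sum_k x^k$ defines an instance with $x_a$ copies of each arc $a$. So does an acyclic integer flow of value $K$, after identifying its source and sink. Running times refer to the size of $H$, so these multiplicities are counted in unary.

If $x$ is a sum of trips of time at most $T$, then

$$\sum_{a\in I(S)}t_ax_a\le T\,x(\delta^+(S))\qquad\forall S\subseteq V\setminus\{1\},\tag{1}$$

because every trip that uses an arc of $I(S)$ leaves $S$. These inequalities are a version of the max-time $x$-constraints of [1] that counts the time actually spent on $I(S)$.

Suppose that $t_a\le T$ for all $a$. By the max-flow min-cut theorem, (1) is equivalent to the existence of a vector $g$, zero on $\delta^+(1)$, with

$$0\le g_a\le (T-t_a)x_a\quad\forall a,\qquad g(\delta^+(v))=\sum_{a\in\delta^-(v)}(g_a+t_ax_a)\quad\forall v\ne1.\tag{2}$$

Flow models of this kind are used in [12]. Throughout the paper, $C=3\cdot10^7$.

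**Theorem 1** *Let $H$ be an Eulerian digraph whose depot has out-degree $K$, and let $T>0$. Suppose that $t_a\le T$ for all $a$ and that (1) holds for the all-ones vector. Then one can find in polynomial time a decomposition whose trip times $\ell_1,\dots,\ell_K$ satisfy*

$$\sum_{k=1}^K2^{\ell_k/(CT)}\le2K.$$

*In particular, the $i$-th longest trip has time at most $CT\log_2(2K/i)$.*

**Note 1** The logarithm is necessary, as the convoy form of the jeep problem [14] shows. Take vertices $v_0=1,v_1,\dots,v_K$. Join $v_{i-1}$ and $v_i$ by $K-i+1$ arcs in each direction, each of time $T/(2(K-i+1))$. For $S=\{v_i,\dots,v_j\}$,

$$t(I(S))/T=(j-i+1)+\min\{1,K-j\}\le(K-i+1)+(K-j)=|\delta^+(S)|,$$

and (1) follows for every $S$ by adding over its maximal intervals. The trip that visits $v_K$ has time at least $T(1+\frac12+\dots+\frac1K)$.

## 3 A subgraph with few forks

### 3.1 Reduction to degree two

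For $v\ne1$, let $\mu(v)=t(\delta^-(v))$. We call an Eulerian digraph *normal* if every $v\neq1$ has out-degree two, $0<t_a\le1$ for all $a$, and there is $g\ge0$, zero on $\delta^+(1)$, such that

$$g(\delta^+(v))=g(\delta^-(v))+\mu(v)\le1\qquad\forall v\ne1.\tag{3}$$

**Lemma 1** *To prove Theorem 1, it suffices to find in polynomial time, for every normal digraph, a decomposition with $\sum_k2^{\lambda_0\ell_k}\le2K$, where $\lambda_0=10^{-7}$.*

**Proof:** Take $g$ from (2). Let $v\ne1$ have entering arcs $a_1,\dots,a_d$ and leaving arcs $b_1,\dots,b_d$. Replace $v$ by $d$ wires of time zero, the $i$-th joining $a_i$ to $b_i$. This wire initially carries $g_{a_i}+t_{a_i}$ and has target $g_{b_i}$.

While some wire carries more than its target, another carries less. Pass these two through a new common vertex, and transfer flow there until one meets its target. At most $d-1$ vertices are created, and all values remain in $[0,T]$.

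Regard each chain of arcs and wire pieces between consecutive new vertices, or the depot, as one arc. The flow increases along it by its time, which is therefore at most $T$. Each new vertex has outflow at most $2T$.

Any part disconnected from the depot has total time zero, by conservation. Set these parts aside. They correspond to closed trails of $H$ of time zero and, since $H$ is connected, they can be inserted into the final trips one at a time.

Let $m$ arcs remain. Add $T/m$ to the time of each, and send the additional supplies to the depot along an in-tree. Outflows are now at most $3T$. Dividing times and flows by $3T$ gives a normal digraph. Its trips correspond to trips of $H$, and $C=3/\lambda_0$. ♦

### 3.2 Construction of the subgraph

A *fork* of a subgraph $B$ is a vertex with two leaving arcs in $B$. Removing all forks from a flow can increase its congestion by a logarithmic factor [5], whereas allowing a fork at every vertex costs only a constant [8]. We need constant congestion together with few forks in every vertex set. The cancellation step below adapts the sawtooth cycles of Chen et al. [5].

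**Theorem 2** *In a normal digraph one can find in polynomial time an acyclic subgraph $B$ in which every vertex except the depot has a leaving arc, the depot has none, and the following holds. For every $S\subseteq V\setminus\{1\}$, with $d=|\delta(S)\cap B|$, we have $\mu(S)\le21d$, and $S$ contains at most $4d$ forks.*

**Proof:** We modify the flow $g$ of (3) while moving vertices from a set $U$ to a set $W$, and then to a set $X$. Initially $U=V\setminus\{1\}$, $W=\emptyset$ and $X=\{1\}$.

An arc is *live* if $g_a>0$. No other arc will ever become live. An *outlet* is a live arc from $U\cup W$ to $X$. Some vertices outside $U$ will become *wells*, which absorb an amount $z(v)$ of flow, and $z=0$ elsewhere. We maintain four properties.

- **(a)** $g(\delta^+(v))+z(v)\ge g(\delta^-(v))+\mu(v)$ for $v\neq1$, with equality on $U\cup W$. Each vertex of $U$ has outflow at most 1, and each outlet carries at most 1.
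- **(b)** No live arc goes from $W$ to $U$, or from $X$ to $U\cup W$. The live arcs inside $W$ form a forest of trees directed towards their roots.
- **(c)** A well has no live leaving arc and absorbs at most 5.
- **(d)** For every $v\in W$, at most one outlet leaves the vertices of the path from $v$ to its root.

Since $\mu>0$, every root is a well or has an outlet. By (a), (c) and (d), an arc with tail in $W$ carries at most 6. Flows on arcs inside $X$ are never changed, so all arcs carry at most 6.

We apply the following steps until $X=V$.

*Close.* If a tree of $W$ is entered by at most one live arc, move the tree to $X$. The entering arc, if any, has its tail in $U$ and becomes an outlet.

*Absorb.* If $v\in U$ has no live arc to $U$ and at most one to $W$, move $v$ to $W$. If (d) fails, apply the next step immediately.

*Repair.* As $v$ has out-degree two, exactly two outlets leave its path, and at least one leaves $v$. Let $v_0$ be the tail of the one nearer the root, possibly $v_0=v$, and let $Y$ be the subtree rooted at $v_0$. No other outlet leaves $Y$, since (d) held before.

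For $w\in Y$, let $\sigma(w)$ be the sum of $\mu$ over the subtree rooted at $w$, plus the flow entering that subtree from $U$. Let $\gamma$ be the flow on the tree arc leaving $v_0$, or zero if $v_0$ is a root. Then $\sigma(v_0)\le\gamma+2$.

If $\sigma(v_0)\le2$, take $w=v_0$. Otherwise take $w\in Y$ with $\sigma(w)\ge2$ and $\sigma<2$ at all its children. In both cases $\sigma(w)\le1+2+2=5$. *Retire* the two outlets by setting their flows to zero, make $w$ a well absorbing $\sigma(w)$, and send all flow in $Y$ along tree arcs.

The amount leaving $v_0$ is now $\sigma(v_0)-\sigma(w)\le\gamma$. If $v_0$ was not a root, its root is a well. In that case, decrease the flow along the remaining path and the absorption of that well accordingly. Properties (a)–(d) now hold. The union of the tree paths from $v$ and from $w$ to $v_0$, taken before the change, is the *connector* of this repair.

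*Cancel.* Suppose that neither Close nor Absorb applies. Then every tree has at least two entering live arcs, and every vertex of $U$ has a live arc to $U$ or two to $W$.

Contract each tree and build a walk as follows. Leave a vertex of $U$ forwards along a live arc that is not an outlet. Leave a tree backwards along an entering live arc. We can always avoid returning along the arc just used, so the first repeated node gives a cycle of distinct arcs. Complete it to an undirected cycle of $H$ by paths inside the trees.

Decrease the flow on the forward arcs of this cycle and increase it equally on the backward arcs, until some arc ceases to be live. Conservation is preserved, outlets and absorptions are unchanged, and no vertex of $U$ gains outflow. Trees can only split, so (a)–(d) are preserved.

Each Close or Absorb moves a vertex, and each Cancel removes a live arc. All flows remain multiples of a common denominator of the data. Hence the procedure is polynomial.

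Let $B$ consist of the arcs live at the end, the retired outlets, and the arcs of the connectors. Each of them was live when its tail left $U$, and its head was then already outside $U$. Thus $B$ is acyclic. A well has a leaving connector arc or retired outlet, and every other vertex except the depot has a live leaving arc by (a). We need two further facts.

*The connectors are vertex-disjoint.* Just before a repair, every vertex of its connector has an outlet on the path to its root. Just after it, none has. This persists, because vertices of $W$ never acquire outlets and their paths only become shorter.

*There is a family of arc-disjoint directed paths in $B$, each ending at the depot or at a well, no two at the same well, such that every retired outlet and every fork starts one of them.* We maintain such paths during the procedure, with every current outlet as the first arc of one. Initially the paths are the outlets themselves.

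When a tree with an entering live arc is closed, follow that arc and then the tree to its root. If the root is a well, this is a new path. Otherwise, prepend it to the path starting with the root's outlet. The added arcs had their heads outside $X$, so they belonged to no path. All arcs used end up in $B$.

A path starting with a retired outlet is never extended. Now let $v$ be a fork. When $v$ left $U$, both its leaving arcs were live, so one was an outlet and started a path. This path is extended only if $v$ is the root of a tree being closed and still has that outlet. In that case $v$ lies in no connector and its other arc is not live. That arc would then be outside $B$, a contradiction.

Finally, fix $S$. Let $n_1$ connectors lie inside $S$, and let $n_2$ meet both $S$ and its complement. Then $n_2\le d$, and $S$ contains at most $n_1+n_2$ wells. Let $n_3$ paths of the family start in $S$. Each leaves $S$ or ends at a well in $S$, and each connector contains the tails of two retired outlets. Therefore

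$$2n_1\le n_3\le d+n_1+n_2.$$

It follows that $n_1\le2d$, that $S$ has at most $3d$ wells, and that it has at most $n_3\le4d$ forks. Adding (a) over $S$ gives $\mu(S)\le6d+5\cdot3d=21d$. ♦

## 4 The decomposition algorithm

In this section $H$ is normal and $B$ is given by Theorem 2.

### 4.1 Cells

We choose a new set of *roots*. An arc of $B$ is a *link* if its tail is a root, and is *inner* otherwise. Put $\omega_a=t_a+1$ for links and $\omega_a=t_a$ for all other arcs of $H$.

Process the vertices $v\ne1$ in a topological order of $B$. For each arc $a=(w,v)$ of $H$, let $h_a=\omega_a+h(w)$ if $a$ is inner, and $h_a=\omega_a$ otherwise. Let $h(v)$ be the sum of $h_a$ over the two arcs entering $v$. Declare $v$ a root if it is a fork, has an arc of $B$ to the depot, or has $h(v)\ge2$. Then $h(v)\le\mu(v)+4\le5$ for all $v\neq1$.

The *cell* of a root is the set of vertices that reach it along inner arcs. The cells partition $V\setminus\{1\}$. The value of $h$ at a root equals $\mu$ of its cell plus the number of links entering the cell. In particular, a cell meets at most seven links.

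**Lemma 2** *Let $c\ge0$ be constant on each cell and zero at the depot. Let $\Gamma$ be the sum of $c^2$ over the cells. Then*

$$\Gamma\le18144\sum_{(v,w)\text{ link}}(c(v)-c(w))^2.$$

**Proof:** Let $S$ be a union of $m$ cells and let $d=|\delta(S)\cap B|$. These $d$ arcs are links. All but at most $5d$ roots in $S$ have $h\ge2$. At most $m+4d$ links have their tail in $S$, so at most $m+5d$ have their head in $S$. Hence $2(m-5d)\le21d+m+5d$, that is, $m\le36d$.

We conclude with the usual argument for Cheeger's inequality [7]. Apply this bound to the sets $\{c^2>\theta\}$, integrate over $\theta>0$, and use the Cauchy–Schwarz inequality:

$$\Gamma\le36\sum_{\text{links}}|c(v)^2-c(w)^2|\le36\Big(14\,\Gamma\sum_{\text{links}}(c(v)-c(w))^2\Big)^{1/2}.$$

Finally, $14\cdot36^2=18144$. ♦

### 4.2 Fractional transitions

At a vertex $v\ne1$, call the entering arcs $a,b$ and the leaving arcs $a',b'$, with $a'\in B$. Given numbers $p_v\in[0,1]$, define a matrix $P$ indexed by the arcs by

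$$P_{a'a}=P_{b'b}=p_v,\qquad P_{a'b}=P_{b'a}=1-p_v,$$

with all other entries zero. Its rows sum to 1, except those of $\delta^+(1)$. Its columns sum to 1, except those of $\delta^-(1)$.

For $\lambda\ge0$, let $\Lambda=\operatorname{diag}(1+\lambda t_a)$ and $M=\Lambda P$, and let $\rho$ be the spectral radius of $M$. With $s$ and $f$ the incidence vectors of $\delta^+(1)$ and $\delta^-(1)$, define

$$\Phi(p,\lambda)=\sum_{n\ge0}f^{\top}M^n\Lambda s\in[0,\infty].$$

This is a sum over all trips. Each contributes the product of its transition weights and of the factors $1+\lambda t_a$ of its arcs.

**Lemma 3** *Let $\lambda>0$. If $\rho\le1$, every arc lies on a trip whose transitions all have positive weight. If $\rho=1$, then $\Phi=\infty$.*

**Proof:** Let $F$ be the set of arcs not reachable from $\delta^+(1)$ by positive transitions. If $F\neq\emptyset$, the submatrix of $P$ on $F$ has all row sums equal to 1. Since all times are positive, that of $M$ has all row sums greater than 1, and $\rho>1$. The same argument with columns applies to the arcs that cannot reach $\delta^-(1)$.

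If $\rho=1$, some entry of $\sum_nM^n$ is infinite. Extending the corresponding walks to trips by a fixed initial part and a fixed final part gives $\Phi=\infty$. ♦

**Note 2** The function $\Phi$ is lower semicontinuous, and $\rho$ is continuous. Suppose that we move $(p,\lambda)$ along a segment from a point with $\rho<1$, with $\lambda>0$ after the start. If $\Phi\le2K$ for as long as $\rho$ stays below 1, then Lemma 3 shows that $\rho<1$ on the whole closed segment.

The *initial weights* are $p_v=1/2$ at roots and $p_v=h_a/h(v)$ at the other vertices.

**Theorem 3** *For the initial weights and $\lambda=\lambda_0$, we have $\rho<1$ and $\Phi\le2K$.*

**Proof:** All $p_v$ lie strictly between 0 and 1, and $H$ is strongly connected. Thus every arc reaches a zero column of the substochastic matrix $P$, and $\rho<1$ at $\lambda=0$. By Note 2, it suffices to prove $\Phi\le2K$ whenever $\lambda\le\lambda_0$ and $\rho<1$.

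Let $u=\sum_nM^n\Lambda s$ and $y=s+Pu$, so that $u_a=(1+\lambda t_a)y_a$. At each $v\neq1$, put $\Delta_v=u_a-u_b$. Give each cell the value $c=(u_a+u_b)/2$, computed at its root, and put $c(1)=0$. Let $\Gamma$ be as in Lemma 2, and define

$$E=\sum_{v\ne1}2p_v(1-p_v)\Delta_v^2+\sum_{a\in\delta^-(1)}u_a^2,\qquad L=\sum_at_au_a^2,\qquad D=\sum_{a=(w,v)}\omega_a(u_a-c(v))^2.$$

At each $v\neq1$ we have $y_{a'}^2+y_{b'}^2=u_a^2+u_b^2-2p_v(1-p_v)\Delta_v^2$, and $y=1$ on $\delta^+(1)$. Therefore

$$E=K+\sum_a(u_a^2-y_a^2)\le K+2\lambda L.\tag{4}$$

We now bound $L$ in terms of $E$. If $v$ is not a root, then $y_{a'}$ is the average of $u_a$ and $u_b$ with weights $h_a$ and $h_b$. With $c=c(v)$, this gives

$$h_a(u_a-c)^2+h_b(u_b-c)^2=h(v)p_v(1-p_v)\Delta_v^2+h(v)(y_{a'}-c)^2.$$

At a root the same identity holds without the last term. Add these identities over $v$, using $h_{a'}=\omega_{a'}+h(v)$ for inner arcs. The arcs entering the depot have $\omega\le2$, so

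$$D\le\frac52E+\sum_{v\text{ not a root}}h(v)\big[(y_{a'}-c(v))^2-(u_{a'}-c(v))^2\big].$$

In this sum $h(v)<2$, and the bracket is at most

$$2c(v)(u_{a'}-y_{a'})\le\lambda t_{a'}\big(c(v)^2+u_{a'}^2\big).$$

The arcs with head in a given cell have total time at most 5. Hence

$$D\le\tfrac52E+10\lambda\Gamma+2\lambda L.\tag{5}$$

The same bound on the time of a cell, with $u_a^2\le2(u_a-c)^2+2c^2$, gives $L\le2D+10\Gamma$.

For a link $a=(v,w)$ we have $y_a=c(v)$ and $\omega_a\ge1$. Thus

$$(c(v)-c(w))^2\le2\omega_a(u_a-c(w))^2+2\lambda^2c(v)^2.$$

At most two links leave a cell, so Lemma 2 gives $\Gamma\le18144(2D+4\lambda^2\Gamma)$. Since $\lambda\le10^{-7}$, we obtain

$$\Gamma\le4\cdot10^4D,\qquad L\le5\cdot10^5D.$$

Now (5) gives $D\le2.5E+0.14D$, so $D\le3E$. Then (4) gives $E\le K+0.3E$, so $E\le2K$. By the Cauchy–Schwarz inequality, $\Phi=u(\delta^-(1))\le\sqrt{KE}\le2K$. ♦

### 4.3 Rounding

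**Proof of Theorem 1:** By Lemma 1 we may assume that $H$ is normal. Start with the initial weights and $\lambda=\lambda_0$. We set the $p_v$ to 0 or 1, one at a time, keeping $\rho<1$ and $\Phi\le2K$.

Adding $\theta$ to $p_v$ adds the rank-one matrix $\theta\xi\eta^\top$ to $M$, where $\xi=\Lambda(e_{a'}-e_{b'})$ and $\eta=e_a-e_b$. Let $R=(I-M)^{-1}$ at the current point. For as long as $\rho<1$, the Sherman–Morrison formula gives

$$\Phi(\theta)=\Phi(0)+\frac{\theta\alpha}{1-\theta\beta},\qquad\alpha=(f^\top R\xi)(\eta^\top R\Lambda s),\quad\beta=\eta^\top R\xi.$$

The denominator is the ratio of the new and old values of $\det(I-M)$, so it stays positive in this range. Move $p_v$ in a direction with $\theta\alpha\le0$. Then $\Phi$ does not increase and, by Note 2, we reach 0 or 1 with $\rho<1$. Each step inverts a rational matrix whose entries come from the initial data, so the procedure is polynomial.

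At the end, $P$ pairs the entering and leaving arcs at every $v\ne1$. This defines $K$ arc-disjoint trips, which contain all the arcs by Lemma 3. Since $1+\tau\ge2^\tau$ on $[0,1]$,

$$\sum_k2^{\lambda_0\ell_k}\le\sum_k\prod_{a\in\text{trip }k}(1+\lambda_0t_a)=\Phi\le2K.\qquad ♦$$

## 5 Approximation results

**Theorem 4** *The RDP can be approximated in polynomial time within $C\log_2(2K)$. The same holds for decomposing an acyclic integer flow of value $K$, given in unary, into $K$ paths of minimum longest time.*

**Proof:** With $x$ the all-ones vector, find by linear programming the least $T$ for which (2) is feasible. It is a lower bound on the optimum. If $T=0$, any decomposition is optimal. Otherwise apply Theorem 1. ♦

The aggregate vector can also be chosen by the algorithm when all arcs are required. Given a digraph $G$ and vertices $o,o'$, possibly equal, a *$K$-cover* is a family of $K$ walks from $o$ to $o'$ that together traverse every arc at least once.

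**Theorem 5** *Let $K$ be given in unary, and suppose that $G$ has a $K$-cover.*

*(i) The least possible time of the longest walk of a $K$-cover can be approximated in polynomial time within $4C\log_2(2K)$.*

*(ii) Let each arc also have a nonnegative cost, paid at every traversal, and let $T>0$ be such that some $K$-cover has all its times at most $T$. One can find in polynomial time a $K$-cover that costs no more than the cheapest such cover and has all its times at most $4CT\log_2(2K)$.*

**Proof:** We first prove (ii). Let $G$ have $m$ arcs. Add a new depot, with arcs of zero time and cost to $o$ and from $o'$. Minimize the cost over the circulations $x$ that equal $K$ on the two new arcs and satisfy $1\le x_a\le m+K+1$ and (2).

This linear program is a relaxation. For the upper bound on $x_a$, assign each arc to one of its traversals and delete cycles between consecutive assigned traversals. The walks then consist of $m$ assigned traversals and $m+K$ simple paths.

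By the integrality of minimum-cost circulations, we can round an optimal $x$ to an integer circulation $x'$ of no greater cost with $\lfloor x\rfloor\le x'\le\lceil x\rceil$. Since $x\ge1$, we have $x/2\le x'\le2x$. Thus $x'$ satisfies (1) with limit $4T$. Its support is connected, and Theorem 1 applies.

For (i), scale the times to integers, not all zero. Find by binary search the least integer $T$ for which the linear program is feasible, and round as above. ♦

When $o=o'$ and cost is ignored, tour splitting already gives a constant factor. Part (i) is of interest when vehicles cannot return to their origin, and part (ii) when the cost may not increase.

## 6 Lower bounds

A *fractional decomposition* assigns nonnegative weights to trips, which may repeat arcs, so that each arc is used with total weight exactly 1, counting repetitions. This is the route-based relaxation of the RDP. Both of our lower bounds use the following construction.

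A *block of width $N$* is a connected digraph with additional dangling arcs, which are:

- $N$ west entries and $N$ east exits;
- $N$ north entries and $N$ south exits;
- equal numbers of *extra* entries and exits.

Counting these arcs, each vertex has equal in-degree and out-degree.

The block is *obstructed* if it has no two arc-disjoint trails, one from a west entry to an east exit and the other from a north entry to a south exit. It is *passable* if it has two nonnegative flows with sum at most 1 on every arc, where the first equals 1 on all west entries and east exits, the second equals 1 on all north entries and south exits, and each is zero on the other dangling arcs. It is *integrally passable* if these flows can be chosen integral.

A *tower* consists of blocks $Z_1,\dots,Z_r$ of widths $N_1=1,N_2,\dots,N_r$, where $N_{j+1}$ is $N_j$ plus the number of extra entries of $Z_j$. They are joined as follows.

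- The east exit of $Z_1$ is identified with its north entry, forming an arc $a^*$.
- The west and extra entries of $Z_j$ are identified with the east exits of $Z_{j+1}$.
- The south and extra exits of $Z_j$ are identified with the north entries of $Z_{j+1}$.

For $j=r$, these arcs are attached to the depot instead. An arc has time 1 if it is an extra arc of some block, and time 0 otherwise. The tower is Eulerian, with $K=N_{r+1}$.

**Lemma 4** *(i) If all blocks are obstructed, every trip that contains $a^*$ and repeats no arc has time at least $r$.*

*(ii) If all blocks are passable, there is a fractional decomposition into trips of time at most 2. If they are integrally passable, there is a decomposition into such trips.*

**Proof:** (i) Fix $j$. Consider the last time the trip enters $Z_1\cup\dots\cup Z_j$ before using $a^*$. It then crosses $Z_j$ from a west or extra entry to an east exit. Consider also the first time it leaves this union after $a^*$. It has just crossed $Z_j$ from a north entry to a south or extra exit. As $Z_j$ is obstructed, the trip uses an extra arc of $Z_j$. These arcs are different for different $j$.

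(ii) In each block, decompose the two flows into weighted paths and cycles. Do the same with the unused capacity, which is a flow from the extra entries to the extra exits. Each dangling arc has total weight 1 on both sides, so the paths can be concatenated into weighted trips.

Such a trip moves inwards from west to east. It then uses either $a^*$ or one path from an extra entry to an extra exit, and returns outwards from north to south. Its time is at most 2.

The remaining cycles have time zero. By connectivity, one of them, of weight $\beta$, meets a trip of weight $\alpha>0$. Choose an integer $q\ge\beta/\alpha$, and insert the cycle $q$ times into a portion $\beta/q$ of that trip. Repeat until no cycle remains. In the integral case, take $\alpha=\beta=q=1$. ♦

### 6.1 The route-based relaxation

**Theorem 6** *If an Eulerian digraph has a fractional decomposition into trips of time at most $T$, it has a decomposition into trips of time at most $CT\log_2(2K)$. For every $K=3^r$, $r\geq1$, there is such a digraph, with $T=2$, in which every decomposition has a trip of time at least $\frac T2\log_3K$.*

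**Proof:** A fractional decomposition implies (1) and $t_a\le T$, so the first claim follows from Theorem 1. For the second we use the planar obstruction to two arc-disjoint paths in Eulerian digraphs (see [10]).

Let $n=2N+2$. Draw an $n\times n$ array of touching circles, all oriented clockwise, with rows numbered from the top. Each circle has vertices at its left, top, right and bottom points, and neighboring circles share their point of contact.

For $i=1,\dots,N$, attach a west entry and an east exit to the two ends of row $2i+1$. Obtain the north entries and south exits by rotating this arrangement a quarter turn clockwise. Add an extra exit at the vertex of each of these entries, and an extra entry at the vertex of each of these exits. There are $2N$ extra entries, so $N_{j+1}=3N_j$.

Entering and leaving arcs alternate around each point of contact. A trail therefore passes through such a point along two consecutive arcs, and two arc-disjoint trails cannot cross there. Since a west–east curve must cross a north–south curve, the block is obstructed.

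To see that it is passable, send half of the $i$-th west–east unit along the upper halves of the circles of row $2i+1$. Let the other half branch off at the top of the first circle, follow the upper halves of row $2i$, and rejoin at the top of the last circle. This flow avoids rows 1 and $n$. It is at most 1 in columns 1 and $n$, and at most $1/2$ elsewhere. Its rotation is a north–south flow, and the two have sum at most 1. Lemma 4 completes the proof. ♦

### 6.2 Hardness of approximation

**Theorem 7** *Unless P = NP, the RDP has no polynomial-time constant-factor approximation, even when all times are 0 or 1. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log n)})$, it has no polynomial-time $o(\log\log K)$-approximation.*

**Proof:** Given a digraph $J$ and vertices $o_1,o_1',o_2,o_2'$, it is NP-complete to decide whether there are arc-disjoint paths from $o_1$ to $o_1'$ and from $o_2$ to $o_2'$ [9]. We may assume that $J$ is connected. Let it have $m$ arcs.

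Following the grid idea of [13], arrange $N^2$ copies of $J$ in a square. Join $o_1'$ in each copy to $o_1$ in its eastern neighbor, and $o_2'$ to $o_2$ in its southern neighbor. At the boundary these arcs are dangling, and they give the west and north entries and the east and south exits. Balance all degrees with extra entries and exits. At most $(m+2)N^2$ of each are needed.

If $J$ has the two paths, using them in every copy shows that the block is integrally passable.

Otherwise the block is obstructed. Indeed, arc-disjoint west–east and north–south trails would give two edge-disjoint lattice paths. These must cross at some copy, with one passing from west to east and the other from north to south. That copy would contain the two required paths.

By Lemma 4, a tower of $r$ such blocks has optimum at most 2 in the first case and at least $r$ in the second. Since $N_{j+1}\le(m+3)N_j^2$, we have $K\le(m+3)^{2^r}$, and the size of the tower is polynomial in this bound. Taking $r$ to be a large constant proves the first claim.

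For the second, take $r=\lceil\log_2\log_2(m+3)\rceil$. The size is then $m^{O(\log m)}$ and $K\le2^{2^{2r}}$. An approximation ratio $o(\log\log K)$ is therefore below $r/2$ for large $m$. ♦

**Note 3** Give every arc of the tower cost 1, and let $o=o'$ be its depot. A cover whose cost equals the number of arcs repeats no arc. By Lemma 4, the logarithm in Theorem 5(ii) cannot be replaced by a constant unless P = NP.

## 7 Conclusions

We have shown that aggregate max-time inequalities, which can be checked by one maximum flow computation, determine the best decomposition of an Eulerian digraph within a factor $O(\log K)$. A decomposition with this guarantee can be constructed in polynomial time. The route-based relaxation has a gap of the same order, and no polynomial algorithm achieves a constant factor unless P = NP.

The constant $C$ has not been optimized, and the guarantee is of asymptotic interest only. The exact approximability of the RDP remains open between the orders $\log\log K$ and $\log K$. Moreover, the instances in Section 6 contain cycles that avoid the depot, so they do not exclude a constant-factor approximation for acyclic flows.
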